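# TWO SCORES PER OBSERVATION ARE RATE-OPTIMAL FOR BLACK-BOX CONFORMAL CALIBRATION DURING ASYNCHRONOUS FEDERATED SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a conformal threshold can follow a model that is being trained by asynchronous federated SGD when raw observations are discarded after use. We assume i.i.d. client streams, a fixed periodic schedule, a smooth loss whose stochastic gradients have bounded second moments, and Lipschitz scores with densities bounded above and below. The model step is of order $n^{-1/2}$ for $n$ observations. Error is the time-averaged root mean square gap between the nominal level and the coverage of the deployed set under the client mixture.

If each observation is scored once, the dimension-free minimax error is $\Theta(n^{-1/4})$. Online asynchronous federated conformal prediction (OAFCP) with constant steps attains this rate without any score-stability assumption. Also scoring each observation under one stale model reduces the error to $O(n^{-1/3})$ and preserves the worst-case long-run coverage bound. No finite number of black-box score evaluations improves on this rate. With black-box access, recovering the fixed-model rate $n^{-1/2}$ requires storing a constant fraction of the raw data.

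## 1 INTRODUCTION

Online conformal prediction adjusts a threshold in response to coverage errors. It controls long-run coverage on arbitrary streams (Gibbs & Candès, 2021; Angelopoulos et al., 2023), and its instantaneous coverage converges when the score distribution settles (Angelopoulos et al., 2024). Anonymous (2026) brought this approach to federated data streams. Their method, OAFCP, trains the model and the threshold together under the fixed-interval aggregation of Fraboni et al. (2023) and never revisits a raw observation. Its instantaneous guarantee has no rate, and it assumes that the score distributions converge. Yet the method's own training keeps changing these distributions. We ask how much accuracy this joint updating must cost.

For a fixed score, the trade-off between long-run and instantaneous coverage is now known (Gui et al., 2026; Liang et al., 2026b), and both errors can be $O(n^{-1/2})$. Liang et al. (2026a) obtain optimal bounds under drift, and treat scores trained online by a full-conformal method that uses past observations. Cheng et al. (2026) construct conformal sets for sequentially trained models on exchangeable streams. For a threshold that follows the current SGD iterate without stored data, the best rate we know comes from stochastic approximation. Huang et al. (2024) show that a strongly monotone auxiliary sequence tracks a Lipschitz function of a nonconvex SGD iterate with root mean square error $O(n^{-1/4})$.

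A natural way to improve on this is to evaluate two models on the same observation. Pardeshi et al. (2025) pair the current and previous models to estimate the loss of a stable online learner. Miscoverage, however, is an indicator. For two models at distance $\delta$, its paired difference can have variance of order $\delta$ rather than $\delta^2$. Pairing consecutive iterates can therefore add more noise than the drift it removes.

We show that pairing does help when the second model is sufficiently stale, and we find the limit of the improvement. Under the assumptions in the abstract, our contributions are as follows.

- **The limit of one score.** Every calibrator that scores each observation once and then discards it has worst-case error $\Omega(n^{-1/4})$. OAFCP with constant steps attains this rate. That upper bound is a federated analogue of the result of Huang et al. (2024).
- **A faster method with two scores.** Paired OAFCP attains $O(n^{-1/3})$. It keeps $O(\log n)$ earlier global models and no observations, and it leaves training unchanged.
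- **A matching lower bound.** The rate $n^{-1/3}$ is optimal for any finite number of black-box evaluations at arbitrary parameters. A buffer of $1\le b\le n/2$ observations gains at most a factor of order $b^{1/6}$.

Several tools are borrowed. Telescoping across scales comes from multilevel Monte Carlo (Giles, 2008), its use for quantiles (Crépey et al., 2023), and nested variance reduction (Zhou et al., 2018). Adding a nonlinear function of accumulated errors to a forecast threshold follows Angelopoulos et al. (2023). Our hard examples use rare large gradients, as Arjevani et al. (2023) do for the different problem of finding stationary points.

## 2 PROBLEM FORMULATION

There are $M$ clients with importance weights $p_i>0$ summing to one. Client $i$ receives observations $z=(\boldsymbol x,y)$ with law $\mathcal D_i$. The model $\theta\in\mathbb R^d$ is trained on
$$\mathcal L(\theta)=\sum_i p_i\mathcal L_i(\theta),\qquad \mathcal L_i(\theta)=\mathbb E_{\mathcal D_i}\ell(\theta;z).$$
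Given a score $s(\theta;z)\in[0,1]$, a client with current local model $\theta$ and threshold $q$ predicts $\{y:s(\theta;\boldsymbol x,y)\le q\}$. Write
$$\mathrm{err}(\theta,q)=\mathbf 1\{s(\theta;z)>q\},\quad F_i(\theta,q)=\mathbb P_{\mathcal D_i}(s(\theta;z)\le q),\quad F=\sum_ip_iF_i .$$
Fix $\alpha\in(0,1)$. The goal is to keep $F(\theta,q)$ near $1-\alpha$ while $\theta$ moves.

A *calibrator* chooses each threshold before the corresponding observation arrives. It may be randomized and centralized, and it sees all models produced so far. It does not control training. We consider two restrictions on its access to data.

- An **$(R,b)$-calibrator** accesses observations only through black-box evaluations $s(\theta;z)$. After each arrival, it makes at most $R$ adaptive evaluations at arbitrary parameters, on the new observation or on buffered ones. It then keeps at most $b$ observations of its choice. It remembers every answer.
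- An **$S$-bit calibrator** reads each observation in full. Apart from its seed and the model history, it carries only $S$ bits from one arrival to the next.

OAFCP is a $(1,0)$-calibrator for every choice of calibration step sizes.

## 3 METHODOLOGY

This section recalls the OAFCP protocol and then adds stale checkpoints to it.

### 3.1 TIMING AND ASYNCHRONICITY

All clients start together from $\theta_0$. Every $c_i$ server rounds, client $i$ completes a task of $K$ local SGD steps with step size $\zeta$. The server adds the resulting increment with weight $d_i=c_ip_i$, and the client restarts from the new global state. All server step sizes equal one.

Let $W=\mathrm{lcm}(c_1,\dots,c_M)$. Time divides into *cycles* of $W$ rounds, and all clients begin each cycle from the same state. We run $N=TW$ rounds and index cycles by $t=0,\dots,T-1$.

A cycle contains $A=KW\sum_i c_i^{-1}$ observations, which we call *slots* and list in a fixed order of revelation. Slot $a$ belongs to client $i(a)$ and has weight $\pi_a=d_{i(a)}/(KW)$. The slots of client $i$ have total weight $p_i$. Let $\theta_t$ be the global model at the start of cycle $t$, and let $(\theta_{t,a},q_{t,a})$ be the pair used in slot $a$. Then
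$$\theta_{t+1}=\theta_t-\gamma\sum_a\pi_a\nabla\ell(\theta_{t,a};z_{t,a}),\qquad \gamma=KW\zeta .$$

Define
$$\chi=\sum_ip_id_i,\qquad n=\frac{KN}{\chi},\qquad h=\chi\zeta,\qquad \Gamma=\chi\sum_i\frac{p_i}{d_i}.$$
Here $n$ is the effective sample size and $h$ is the effective step size. The actual number of observations is $\Gamma n$, where $1\le\Gamma\le\max_id_i/\min_id_i$.

### 3.2 LOCAL CLIENT UPDATES

Both methods maintain a scalar $v$, initially zero. A client adds $\zeta(\mathrm{err}_{t,a}-\alpha)$ to its copy after each prediction, where $\mathrm{err}_{t,a}$ is the miscoverage indicator. The server aggregates these increments exactly as it aggregates model increments. Thus
$$v_{t+1}=v_t+\gamma\sum_a\pi_a(\mathrm{err}_{t,a}-\alpha).\tag{1}$$
With $v_{t,a}$ denoting the local copy, the deployed thresholds are
$$\text{OAFCP: } q_{t,a}=v_{t,a},\qquad\quad \text{paired OAFCP: } q_{t,a}=\bar q_t+v_{t,a}|v_{t,a}|.$$

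The base threshold $\bar q_t\in[0,1]$ is built from checkpoints. For levels $j=0,\dots,J$, set
$$J=\lceil\log_2(1/h)\rceil,\qquad m_j=2^j\lceil h^{1/3}/\gamma\rceil,\qquad \omega_j=\frac1{(j+1)(j+2)} .$$
For $k\ge0$, block $(j,k)$ consists of cycles $km_j,\dots,(k+1)m_j-1$. During this block, a running threshold $\hat q$ is fitted to the frozen checkpoint $\vartheta=\theta_{km_j}$.

The block is a *root* if $j=J$ or $k\le1$. Otherwise its *reference* is block $(j+1,\lfloor k/2\rfloor-1)$, which has already finished. Write $(\vartheta^+,\hat q^+)$ for the checkpoint and final threshold of the reference.

Each observation is independently assigned to level $j$ with probability $\omega_j$, and to no level with the remaining probability. If the current block at its level is a root, the client computes $Y=\mathrm{err}(\vartheta,\hat q)-\alpha$. Otherwise a fair coin selects one of
$$Y=2\big[\mathrm{err}(\vartheta,\hat q)-\mathrm{err}(\theta_{t,a},\hat q^+)\big],\qquad Y=2\big[\mathrm{err}(\theta_{t,a},\hat q^+)-\mathrm{err}(\vartheta^+,\hat q^+)\big].\tag{2}$$
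Each observation is therefore scored under the current model and at most one checkpoint. Averaged over the coin, (2) compares the errors of a newer checkpoint with those of an older, calibrated one.

### 3.3 SERVER AGGREGATION RULE

With each task, a client sends one extra number per level, the sum of its values of $Y$. Each block starts with $\hat q=0$. After its $r$th cycle, $r=0,\dots,m_j-1$, the server sets
$$\hat q\leftarrow\Pi_{[0,1]}\Big(\hat q+\frac{\eta_r}{\omega_j}\sum_{a\text{ assigned to }j}\pi_aY_a\Big),\qquad \eta_r=\frac{8\Lambda}{r+8\Lambda^2}.\tag{3}$$
Here $\Pi$ denotes projection, and $\Lambda$ is the density bound in Assumption 3. The base threshold $\bar q_t$ is the final threshold of the latest finished level-0 block, or zero if there is none.

These quantities change only between cycles, when every client downloads the global state anyway. No extra waiting is needed, and at most $2(J+1)$ checkpoints are in use at any time.

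## 4 THEORETICAL ANALYSIS

We define the two coverage criteria, state the assumptions, and then give upper and lower bounds. The weighted long-run coverage and the mean squared instantaneous coverage error are
$$\mathrm{Cov}_d=\frac1T\sum_{t,a}\pi_a(1-\mathrm{err}_{t,a}),\qquad \mathcal E=\frac1T\sum_{t,a}\pi_a\,\mathbb E\big[F(\theta_{t,a},q_{t,a})-(1-\alpha)\big]^2 .$$

The criterion $\mathcal E$ tests each deployed set against the client mixture. The client-weighted coverage $\mathrm{Coverage}_{p,k}$ of Anonymous (2026) instead averages each client's own conditional coverage at step $k$ of its latest aggregated task. The two notions coincide for one client, and our upper bounds cover both. The second cannot support a general lower bound: with ten equally weighted clients and $\alpha=0.1$, one empty set and nine full sets make it exact.

**Assumption 1.** *All observations are independent, and those of client $i$ have law $\mathcal D_i$.*

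**Assumption 2.** *Each $\nabla\mathcal L_i$ is 1-Lipschitz. For all $i$ and $\theta$, $\mathbb E_{\mathcal D_i}\nabla\ell(\theta;z)=\nabla\mathcal L_i(\theta)$ and $\mathbb E_{\mathcal D_i}\|\nabla\ell(\theta;z)\|^2\le1$. Also, $\mathcal L(\theta_0)-\inf\mathcal L\le1$.*

**Assumption 3.** *The score is 1-Lipschitz in $\theta$. For all $i$ and $\theta$, its density under $\mathcal D_i$ lies in $[1/\Lambda,\Lambda]$ on $[0,1]$, for a known $\Lambda\ge2$.*

**Assumption 4.** *The step size satisfies $n^{-1/2}\le h\le h_0A^{-3}$, where $h_0\in(0,1)$ is a sufficiently small constant depending only on $\alpha$ and $\Lambda$.*

These assumptions allow heterogeneous clients and nonconvex losses. They do not require the model or the score distributions to converge. Assumption 4 includes the usual nonconvex tuning $h=n^{-1/2}$ (Ghadimi & Lan, 2013) for large $n$, and every small fixed step over a long enough horizon. Throughout, $c$ and $C$ denote positive constants depending only on $\alpha$ and $\Lambda$.

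**Theorem 1.** *If $\gamma\le1/8$, then on every data stream with scores in $[0,1]$, both methods satisfy*
$$|\mathrm{Cov}_d-(1-\alpha)|\le \frac{2}{nh}.$$

Theorem 1 follows from the usual telescoping argument. It shows that the checkpoints do not weaken this worst-case bound. Their benefit appears in the instantaneous error.

**Theorem 2.** *Under Assumptions 1–4:*

*(a) OAFCP satisfies $\mathcal E\le Ch$.*

*(b) Paired OAFCP satisfies $\mathcal E\le Ch^{4/3}$.*

*For every $k\le K$, the same bounds hold for $T^{-1}\sum_{t=1}^T\mathbb E[\mathrm{Coverage}_{p,k}(tW)-(1-\alpha)]^2$.*

Neither exponent can be improved.

**Theorem 3.** *Suppose Assumption 4 holds, and put $\bar h=h/\sqrt\Gamma$. For every calibrator of the indicated kind, there is a problem satisfying Assumptions 1–3 on which the following bound holds.*

*(a) For a $(1,0)$-calibrator, $\mathcal E\ge c\,\bar h$.*

*(b) For an $(R,b)$-calibrator with $1\le R<\infty$ and $1+b\le\bar h^{-2}$,*
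$$\mathcal E\ge c\,\bar h^{4/3}(1+b)^{-1/3}.$$

*(c) For an $S$-bit calibrator with $S<\infty$, $\mathcal E\ge c\,\bar h^{4/3}$.*

*The model dimension is $O(\log(2R\Gamma n))$ in (a) and (b), and $O(\log(S+2))$ in (c).*

Let $\mathcal E^*_{R,b}$ be the minimax value of $\mathcal E$ over $(R,b)$-calibrators and over problems of any dimension satisfying Assumptions 1–3.

**Corollary 1.** *Fix $\alpha$, $\Lambda$, $K$ and $(c_i,p_i)_{i\le M}$, and take $h=n^{-1/2}$. As $n\to\infty$,*
$$\sqrt{\mathcal E^*_{1,0}}=\Theta(n^{-1/4}),\qquad \sqrt{\mathcal E^*_{R,b}}=\Theta(n^{-1/3})$$
*for each fixed $b$, uniformly over $2\le R<\infty$. If $R$ and $b$ may grow with $n$, then $\sqrt{\mathcal E^*_{R,b}}=O(n^{-1/2})$ requires $b=\Omega(n)$.*

Within the range of Assumption 4, the bounds depend on the schedule only through $\chi$ and $\Gamma$. For a bounded buffer, they match up to a power of $\Gamma$. We do not prove a matching upper bound for growing $b$. The lower bounds concern sets built from the current model, as in OAFCP, and do not apply to a method that deploys an older frozen model.

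## 5 HARD EXAMPLES

One construction gives all three lower bounds. The model occasionally jumps to one of many sites, and each site hides the direction in which the quantile has moved.

**Example 1 (Hidden signs on a code).** Put $u_0=1-\alpha$ and $w_0=\min\{\alpha,1-\alpha\}$. The parameters satisfy $0<\delta\le w_0$, $\delta/2\le w\le w_0$ and $0<\beta\le1$.

*Sites.* For $d$ divisible by 8, let $\mathcal C\subset\{0,1\}^d$ be a binary linear code with $2^{d/8}$ words and minimum distance greater than $d/4$. Such a code exists by the Gilbert–Varshamov argument. Indeed, a random linear encoding sends each nonzero message to a word of weight at most $d/4$ with probability at most $e^{-d/8}$, and $2^{d/8}e^{-d/8}<1$.

With $\kappa=2\delta/\sqrt d$, define for $x\in\mathcal C$
$$\Theta_x=\kappa(x+2\mathbb Z^d),\qquad \psi_x(\theta)=\tfrac12\big(\delta/2-\mathrm{dist}(\theta,\Theta_x)\big)_+ .$$
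Distinct sites $\Theta_x$ are more than $\delta$ apart, so the functions $\psi_x$ have disjoint supports.

*Observations.* A problem is indexed by signs $\varsigma\in\{\pm1\}^{\mathcal C}$. An observation has a response $U$ and features $((B_x)_{x\in\mathcal C},g)$, all independent. The response is uniform on $[0,1]$, and $B_x\in\{\pm1\}$ has mean $\beta\varsigma_x$.

At client $i$, an observation is a *jump* with probability $(\zeta d_i/(2\delta))^2$. In that case $g=\pm\kappa V/(\zeta d_i)$, with a fair sign and $V$ uniform on $\mathcal C$. Otherwise $g=0$.

*Loss and score.* Take $\theta_0=0$ and
$$\ell(\theta;z)=-\langle g,\theta\rangle,\qquad s(\theta;z)=U+\Big(1-\frac{|U-u_0|}{w}\Big)_+\sum_{x\in\mathcal C}B_x\psi_x(\theta).$$

We use three settings, each with the smallest admissible $d$.

- **Setting 1 (One score).** $\delta=w_0\bar h^{1/2}$, $w=w_0$, $\beta=1$, and $|\mathcal C|\ge2\Gamma n$.
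- **Setting 2 (Many scores and a buffer).** $\delta=w_0((1+b)\bar h^2)^{1/3}$, $w=\delta/2$, $\beta=1/(9\sqrt{1+b})$, and $|\mathcal C|\ge2R\Gamma n$.
- **Setting 3 (Finite memory).** $\delta=w_0\bar h^{2/3}$, $w=\delta/2$, $\beta=1$, and $|\mathcal C|\ge8(S+1)$. All $B_x$ are replaced by zero when $|U-u_0|\ge w$, which leaves the score unchanged.

These examples have a flat population loss and rare large gradients. In Setting 3, a single observation can be longer than the memory. The examples do not settle the rates for strongly convex losses, uniformly bounded gradients or fixed dimension.

## A PROOFS OF THEORETICAL RESULTS

Write $\mathbb E_t$ for expectation given the history at the start of cycle $t$. Put $\sigma^2=\sum_a\pi_a^2=\chi/(KW)$. The definitions give
$$\gamma\sigma^2=h,\qquad A\sigma^2=\Gamma,\qquad \gamma T=nh.$$
Under Assumption 4, it follows that
$$\gamma T\ge1/h,\qquad \gamma\le Ah\le h^{2/3}.\tag{4}$$
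In particular, $\gamma$ is as small as needed when $h_0$ is small.

### A.1 Proof of Theorem 1

A local copy $v_{t,a}$ differs from $v_t$ by server increments of total size at most $\gamma$ and local increments of total size at most $K\zeta\le\gamma$. Hence $|v_{t,a}-v_t|\le2\gamma\le1/4$.

If $v_t>5/4$, every threshold in cycle $t$ exceeds one, so $v_{t+1}\le v_t$. If $v_t<-5/4$, every threshold is negative, so $v_{t+1}\ge v_t$. Since $|v_{t+1}-v_t|\le\gamma$, induction gives $|v_t|\le3/2$ and $|v_{t,a}|\le2$. Summing (1) yields
$$|\mathrm{Cov}_d-(1-\alpha)|=\frac{|v_T|}{\gamma T}\le\frac2{nh}.\qquad\square$$

### A.2 Auxiliary Lemmas

Assumptions 1–4 hold throughout A.2 and A.3. We first record three consequences of Assumption 3.

If $\mathrm{err}(\theta,q)\ne\mathrm{err}(\theta',q')$, then $|s(\theta;z)-q|\le\|\theta-\theta'\|+|q-q'|$. Therefore
$$|F_i(\theta,q)-F_i(\theta',q')|\le\mathbb P_{\mathcal D_i}\big(\mathrm{err}(\theta,q)\ne\mathrm{err}(\theta',q')\big)\le2\Lambda\big(\|\theta-\theta'\|+|q-q'|\big).\tag{5}$$

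For $u\in[0,1]$, let $Q_u(\theta)$ be the unique $q\in[0,1]$ with $F(\theta,q)=u$. It is 1-Lipschitz in $\theta$, because $F(\theta',q+\|\theta-\theta'\|)\ge F(\theta,q)$. Write $Q=Q_{1-\alpha}$.

With $\mu=\min\{1/\Lambda,\alpha/5,(1-\alpha)/5\}$, every $q\in[-4,5]$ satisfies
$$F(\theta,q)-(1-\alpha)=f\cdot(q-Q(\theta))\quad\text{for some }f\in[\mu,\Lambda].\tag{6}$$

Let $q_t$ be the threshold obtained by using $v_t$ in place of $v_{t,a}$, and set $H_t=F(\theta_t,q_t)-(1-\alpha)$. By A.1, $q_t\in[-4,5]$ and $|q_{t,a}-q_t|\le8\gamma$.

**Lemma 1.** *For all $i$ and $a$,*
$$\mathbb E_t\|\theta_{t,a}-\theta_t\|^2\le4\gamma^2,\qquad \mathbb E_t[F_i(\theta_{t,a},q_{t,a})-F_i(\theta_t,q_t)]^2\le C\gamma^2.\tag{7}$$
*Moreover,*
$$\theta_{t+1}=\theta_t-\gamma(\nabla\mathcal L(\theta_t)+r_t+\xi_t),\qquad v_{t+1}=v_t-\gamma(H_t+r'_t+\xi'_t).$$
*Under $\mathbb E_t$, the terms $r_t,r'_t$ have second moments at most $C\gamma^2$. The terms $\xi_t,\xi'_t$ have mean zero and second moments at most $\sigma^2$.*

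*Proof.* The difference $\theta_t-\theta_{t,a}$ is a combination of stochastic gradients from cycle $t$. Its coefficients are deterministic and nonnegative, and they sum to at most $2\gamma$. Minkowski's inequality gives the first bound in (7), and (5) gives the second.

Center each slot's gradient, and each slot's value of $\alpha-\mathrm{err}_{t,a}$, at its conditional mean given the earlier slots. Let $\xi_t$ and $\xi'_t$ be the $\pi$-weighted sums of the centered terms. Orthogonality of martingale differences bounds their second moments by $\sum_a\pi_a^2$. The remainders are
$$r_t=\sum_a\pi_a[\nabla\mathcal L_{i(a)}(\theta_{t,a})-\nabla\mathcal L_{i(a)}(\theta_t)],\qquad r'_t=\sum_a\pi_a[F_{i(a)}(\theta_{t,a},q_{t,a})-F_{i(a)}(\theta_t,q_t)].$$
Their bounds follow from (7) and Jensen's inequality. $\square$

For an interval $I\subseteq\{0,\dots,T-1\}$ starting at $t_I$, define
$$D_I^2=\max_{t_I\le t\le t_I+|I|}\mathbb E\|\theta_t-\theta_{t_I}\|^2 .$$

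**Lemma 2.** *For any family of such intervals, of length at most $m$, that covers each cycle at most four times,*
$$\frac1T\sum_I|I|D_I^2\le Ch(\gamma m+\gamma^2m^2).$$

*Proof.* Put $G_t=\|\nabla\mathcal L(\theta_t)\|$. Smoothness, Lemma 1 and (4) give
$$\mathbb E_t\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-\gamma G_t^2+C\gamma^2G_t+C\gamma^2(G_t^2+\gamma^2+\sigma^2)\le-\tfrac\gamma2G_t^2+C\gamma h .$$
Summing gives $T^{-1}\sum_t\mathbb EG_t^2\le2/(\gamma T)+Ch\le Ch$. Hence $\sum_t\mathbb E\|\nabla\mathcal L(\theta_t)+r_t\|^2\le ChT$.

Orthogonality of the $\xi_t$ and Cauchy–Schwarz give
$$D_I^2\le2\gamma hm+2\gamma^2m\sum_{t\in I}\mathbb E\|\nabla\mathcal L(\theta_t)+r_t\|^2 .$$
Multiply by $|I|\le m$ and sum over the family, using $\sum_I|I|\le4T$. $\square$

### A.3 Proof of Theorem 2

At the end of a cycle, every client's latest aggregated task lies in that cycle. By (7), both criteria in the theorem are therefore at most $2T^{-1}\sum_t\mathbb EH_t^2+C\gamma^2$. Since $\gamma^2\le h^{4/3}$, it suffices to bound the average of $\mathbb EH_t^2$.

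**Part (a).** Partition the cycles into intervals of length $m=\lceil(\log4)/(\mu\gamma)\rceil$, the last possibly shorter. On an interval $I$, put $e_t=q_t-Q(\theta_{t_I})$. Lemma 1, (6) and Young's inequality give
$$\begin{aligned}\mathbb E_te_{t+1}^2&\le e_t^2-2\gamma e_tH_t+C\gamma^2|e_t|+C\gamma^2(H_t^2+\gamma^2+\sigma^2)\\&\le(1-\mu\gamma)e_t^2+C\gamma\big(\|\theta_t-\theta_{t_I}\|^2+h\big).\end{aligned}$$
Thus $\epsilon_t=\mathbb E(q_t-Q(\theta_t))^2$ satisfies
$$\epsilon_t\le2\exp(-\mu\gamma(t-t_I))\,\epsilon_{t_I}+C(D_I^2+h),\qquad t_I\le t\le t_I+|I| .\tag{8}$$
At the end of a full interval, the coefficient of $\epsilon_{t_I}$ is at most $1/2$. Since $\epsilon_0\le1$, summing over intervals gives
$$\sum_I|I|\epsilon_{t_I}\le2m+C\sum_I|I|(D_I^2+h)\le ChT,$$
by Lemma 2 and (4). Applying (8) again gives $\sum_t\epsilon_t\le ChT$. Part (a) now follows from (6).

**Part (b).** We bound the error of one block, sum over levels, pass to the current model, and finally control the correction $v$.

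**Step 1.** Fix a finished block $I$ of level $j$. Its target is $u=1-\alpha$ if it is a root, and $u=F(\vartheta^+,\hat q^+)$ otherwise. Put $q^\circ=Q_u(\vartheta)$, which is determined when the block starts. Define the *link error*
$$\varepsilon_I=F(\vartheta,\hat q_{\rm final})-u .$$
For a root, put $\delta_I=1$. Otherwise put $\delta_I=2D_{\tilde I}+\gamma$, where $\tilde I$ runs from the start of the reference block to the end of $I$. We claim that
$$\mathbb E\varepsilon_I^2\le C(\lambda_j\delta_I+\lambda_j^2),\qquad \lambda_j=2^{-j}h^{2/3}/\omega_j .\tag{9}$$

Let $Z$ be the quantity multiplying $\eta_r$ in (3). The current model cancels when (2) is averaged over the coin. Hence each slot's contribution to $Z$ has a conditional mean, given the earlier slots, that is already determined at the start of the cycle. These means sum to
$$\mathbb E_tZ=u-F(\vartheta,\hat q)=-f\cdot(\hat q-q^\circ),\qquad f\in[1/\Lambda,\Lambda].$$

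For a non-root block, $\hat q^+=Q_u(\vartheta^+)$, so $|q^\circ-\hat q^+|\le\|\vartheta-\vartheta^+\|$. Put $\nu=\sigma^2/\omega_j$. Orthogonality across slots, (5) and (7) give
$$\mathrm{Var}_t(Z)\le C\nu\big(|\hat q-q^\circ|+\|\theta_t-\vartheta^+\|+\|\vartheta-\vartheta^+\|+\gamma\big).$$
For a root, $\mathrm{Var}_t(Z)\le\nu$.

Let $\epsilon_r=\mathbb E(\hat q-q^\circ)^2$ before update $r$. Projection does not increase the distance to $q^\circ$, and $\eta_r\Lambda\le1$. With $l=r+8\Lambda^2$, we obtain in both cases
$$\epsilon_{r+1}\le\Big(1-\frac{\eta_r}\Lambda\Big)\epsilon_r+C\nu\eta_r^2(\sqrt{\epsilon_r}+\delta_I)\le\Big(1-\frac4l\Big)\epsilon_r+\frac{C\nu\delta_I}{l^2}+\frac{C\nu^2}{l^3}.$$
The second inequality uses Young's inequality to absorb the square root into half of the contraction. Multiply by $l^4$, use $l^4-4l^3\le(l-1)^4$, and telescope. This gives
$$\epsilon_{m_j}\le C\big(m_j^{-4}+\nu\delta_I/m_j+\nu^2/m_j^2\big).$$
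Now $\nu/m_j=h/(\omega_j\gamma m_j)\le\lambda_j$. Also $m_0\ge h^{-1/3}$ by (4), so $m_j^{-4}\le\lambda_j^2$. Since $\mathbb E\varepsilon_I^2\le\Lambda^2\epsilon_{m_j}$, (9) follows.

**Step 2.** Define $V_j=(m_j/T)\sum_I\mathbb E\varepsilon_I^2$, summing over the finished blocks of level $j$. Note that $\gamma m_j\le2^{j+1}h^{1/3}$.

For a non-root block $(j,k)$, the interval $\tilde I$ lies within blocks $(j,k-3),\dots,(j,k)$. Lemma 2 therefore applies to these intervals. With Cauchy–Schwarz, it gives
$$\frac{m_j}T\sum_{I\text{ non-root}}\delta_I\le C\sqrt{h(\gamma m_j+\gamma^2m_j^2)}+\gamma\le C\big(2^{j/2}h^{2/3}+2^jh^{5/6}\big).$$

The roots obey the same final bound. For $j<J$, they contribute at most $2m_j/T\le2^{j+2}h^{4/3}$. For $j=J$, they contribute at most $1\le2^Jh^{5/6}$. Substituting in (9) yields
$$V_j\le C\omega_j^{-2}\big(2^{-j/2}h^{4/3}+h^{3/2}\big).$$
Consequently,
$$\sum_{j=0}^J\sqrt{V_j}\le Ch^{2/3}+C(J+1)^3h^{3/4}\le Ch^{2/3}.\tag{10}$$

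**Step 3.** For $t\ge m_0$, let $\vartheta(t)$ be the checkpoint of the level-0 block that supplies $\bar q_t$. Follow references from that block until a root is reached. The link errors along this chain sum exactly to $F(\vartheta(t),\bar q_t)-(1-\alpha)$.

Each block is the reference of at most two blocks. A level-$j$ block therefore occurs in the chains of at most $m_j$ cycles. Minkowski's inequality, applied jointly over $t$ and the randomness, and (10) give
$$\frac1T\sum_{t\ge m_0}\mathbb E\big[F(\vartheta(t),\bar q_t)-(1-\alpha)\big]^2\le Ch^{4/3}.$$
No independence between links is used.

Put $\Delta_t=\bar q_t-Q(\theta_t)$. For $t\ge m_0$,
$$|\Delta_t|\le\Lambda|F(\vartheta(t),\bar q_t)-(1-\alpha)|+\|\theta_t-\vartheta(t)\|.$$
Apply Lemma 2 to unions of two consecutive level-0 blocks, truncated at $T$. It bounds the average mean square of the last term by $Ch^{4/3}$. The first $m_0$ cycles contribute at most $m_0/T\le2h^{4/3}$. Hence
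$$\frac1T\sum_t\mathbb E\Delta_t^2\le Ch^{4/3}.\tag{11}$$

**Step 4.** Let $\Phi(v)=|v|^3/3$. Taylor's theorem gives
$$\Phi(v+e)\le\Phi(v)+v|v|e+(|v|+|e|)e^2 .$$
By (6), $H_t=f_t(v_t|v_t|+\Delta_t)$ with $f_t\in[\mu,\Lambda]$. Using Lemma 1, $|v_t|\le2$ and $|v_{t+1}-v_t|\le\gamma$, we obtain
$$\begin{aligned}\frac{\mathbb E_t\Phi(v_{t+1})-\Phi(v_t)}\gamma&\le-v_t|v_t|H_t+C\gamma v_t^2+C\gamma H_t^2+Ch|v_t|+C\gamma^2\\&\le-\frac\mu2v_t^4+C\big(\Delta_t^2+\gamma^2+h|v_t|\big)\\&\le-\frac\mu4v_t^4+C\big(\Delta_t^2+h^{4/3}\big).\end{aligned}$$
The last line is Young's inequality with exponents $4$ and $4/3$.

Since $\Phi(v_0)=0$ and $\Phi\ge0$, summing and using (11) gives $T^{-1}\sum_t\mathbb Ev_t^4\le Ch^{4/3}$. Finally, $H_t^2\le2\Lambda^2(v_t^4+\Delta_t^2)$, which proves part (b). $\square$

### A.4 Proof of Theorem 3

Use Settings 1, 2 and 3 of Example 1 for parts (a), (b) and (c), respectively. Draw the signs $\varsigma_x$ independently and uniformly. It suffices to bound the average of $\mathcal E$ over these signs.

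**Step 1: the assumptions hold.** Since $\zeta d_{i(a)}=\gamma\pi_a$, the jump probabilities in one cycle sum to
$$\rho=\frac{\gamma^2\sigma^2}{4\delta^2}=\frac{\gamma h}{4\delta^2}=\frac{A\bar h^2}{4\delta^2}.$$
In all three settings, $w_0\bar h^{2/3}\le\delta\le w_0$. Hence $\rho\le h_0^{2/3}/(4w_0^2)\le1/8$, and the probabilities are valid.

A jump has $\|g\|\le2\delta/(\zeta d_i)$. Thus $\mathbb Eg=0$, $\mathbb E\|g\|^2\le1$ and $\mathcal L_i\equiv0$, which gives Assumption 2.

Each $\psi_x$ is $1/2$-Lipschitz, and at most one is nonzero at any parameter. The score is therefore 1-Lipschitz in $\theta$. Given the bits, the map $U\mapsto s$ is an increasing piecewise linear bijection of $[0,1]$ with slopes within $\delta/(4w)\le1/2$ of one. The score density consequently lies in $[2/3,2]$ and within $\delta/(2w)$ of one. This gives Assumption 3.

For $\theta\in\Theta_x$, the equation $s=u_0$ has the solution $U=u_0-B_x\delta'$, where
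$$\delta'=\frac{\delta/4}{1+\delta/(4w)}\ge\frac\delta6.$$
Thus $F(\theta,u_0)=u_0-\beta\varsigma_x\delta'$. By monotonicity,
$$\theta\in\Theta_x,\ \ \varsigma_x(q-u_0)\le0\quad\Longrightarrow\quad|F(\theta,q)-u_0|\ge\beta\delta/6 .\tag{12}$$
We call a threshold satisfying the left side *wrong*.

**Step 2: a recent jump.** When a jump is aggregated, the global model moves by $\pm\kappa V$, from site $x$ to site $x\oplus V$. Its destination is therefore uniform on $\mathcal C$, whatever the starting site.

Put $m=\lfloor1/(4\rho)\rfloor$. Then $m\rho\ge1/8$ and $(m+1)\rho\le3/8$. By (4), $m\le\delta^2T\le T/4$.

Fix a cycle $t\ge m$ and a slot $a$. The *window* of cycles $t-m,\dots,t$ contains
$$L=(m+1)A\le2\delta^2/\bar h^2$$
slots. Let $E$ be the event that the window contains exactly one jump, and that this jump occurs before cycle $t$. Then
$$\mathbb P(E)\ge m\rho\,(1-(m+1)\rho)\ge1/16 .$$
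On $E$, the local model $\theta_{t,a}$ equals $\theta_t$ and lies in the destination site. We show in each setting that
$$\mathbb P(E\text{ holds and }q_{t,a}\text{ is wrong})\ge1/512 .\tag{13}$$

**Step 3: an untouched destination.** Consider parts (a) and (b). An evaluation at $\theta$ *touches* $x$ if $\psi_x(\theta)>0$. For a slot $a_*$ of the window, let $E(a_*,x)$ be the event that:

- $E$ holds, with the jump in slot $a_*$ and destination $x$;
- no evaluation before slot $a_*$ touched $x$.

These events are disjoint. At most $R\Gamma n\le|\mathcal C|/2$ sites are ever touched. The destination is uniform given the jump times and the history before $a_*$. The events therefore have total probability at least $1/32$.

We will condition on variables that exclude $\varsigma_x$. To justify this, run the calibrator with the term $B_x\psi_x$ deleted from the score. This run agrees with the true run until the first evaluation touching $x$ is requested. It therefore determines whether $x$ is untouched before $a_*$. On that event, it also determines the calibrator's answers and buffer before $a_*$. It uses neither $\varsigma_x$ nor any bit $B_x$.

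We also use Le Cam's two-point bound. Suppose that, conditionally, $\varsigma_x$ is uniform and the two laws of the information determining $q_{t,a}$ have Kullback–Leibler divergence at most one. By Pinsker's inequality, the threshold is then wrong with conditional probability at least $(1-2^{-1/2})/2\ge1/8$.

**Step 4: part (a).** Fix $(a_*,x)$. Condition on the seed, all jump indicators and gradients, the signs other than $\varsigma_x$, and the responses before slot $a_*$. Because $\beta=1$, Step 3 shows that these variables determine $E(a_*,x)$. The sign $\varsigma_x$ remains uniform.

From slot $a_*$ onward, each answer is the only evaluation on a fresh response. Given the previous answers, its two possible densities are at least $2/3$ and differ by at most $\delta/w_0$. Their Kullback–Leibler divergence is at most their chi-square divergence, which is at most $\frac32(\delta/w_0)^2$. The chain rule bounds the total divergence by
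$$\tfrac32L(\delta/w_0)^2\le3w_0^2\le1 .$$
Step 3 now gives (13).

**Step 5: part (b).** Call an observation *sensitive* if $|U-u_0|<\delta/2$. Every other observation has score $U$ at all parameters. The expected number of sensitive observations in the window is
$$\delta L\le2w_0^3(1+b)\le(1+b)/4 .\tag{14}$$
By Markov's inequality, their number exceeds $16(1+b)$ with probability at most $1/64$. After excluding this case, the events $E(a_*,x)$ still have total probability at least $1/64$.

Fix $(a_*,x)$, and condition on all primitive random variables except $\varsigma_x$ and the observations' bits $B_x$. This determines the restricted event and the sensitive slots. On that event, it also determines the buffer before $a_*$.

The threshold can then depend on $\varsigma_x$ only through the bits $B_x$ of those buffered observations and of the sensitive observations in the window. This is a fixed collection of at most $17(1+b)$ bits, independent given $\varsigma_x$. Its divergence is at most
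$$17(1+b)\,\beta\log\frac{1+\beta}{1-\beta}\le68(1+b)\beta^2<1 .$$
The two-point bound gives (13).

**Step 6: part (c).** By (14) with $b=0$, the window has no sensitive observation with probability at least $3/4$, independently of $E$. Condition on both events. All bits in the window are then zero.

Condition also on the seed, the gradients before the window, the responses in the window, and the slot and fair sign of the jump. The signs $\varsigma$ remain uniform. The destination remains uniform and independent of the signs and of the memory at the start of the window.

For each of the at most $2^S$ memory states, $q_{t,a}$ is now a function of the destination $x$. Read it as guessing $\varsigma_x=1$ if $q_{t,a}>u_0$, and $\varsigma_x=-1$ otherwise. By Hoeffding's inequality, the probability that some state guesses more than three quarters of the signs correctly is at most
$$2^Se^{-|\mathcal C|/8}\le1/2 .$$
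The threshold is therefore wrong with conditional probability at least $1/8$, which gives (13).

**Step 7: conclusion.** At least three quarters of the cycles satisfy $t\ge m$. By (12) and (13), the average of $\mathcal E$ over the signs is at least $c\beta^2\delta^2$. In the three settings, $\beta^2\delta^2$ equals
$$w_0^2\bar h,\qquad \frac{w_0^2}{81}\,\bar h^{4/3}(1+b)^{-1/3},\qquad w_0^2\bar h^{4/3},$$
respectively. The dimension bounds follow from $d=8\log_2|\mathcal C|$. $\square$

### A.5 Proof of Corollary 1

For a fixed schedule, $A$ and $\Gamma$ are constants, so Assumption 4 holds for large $n$. OAFCP is a $(1,0)$-calibrator, and paired OAFCP is a $(2,0)$-calibrator. Theorems 2 and 3 give both rates, with constants independent of $R$.

For the last claim, either $1+b>\Gamma n$, or Theorem 3(b) gives
$$\mathcal E^*_{R,b}\ge c(\Gamma n)^{-2/3}(1+b)^{-1/3}.$$
In both cases, $\mathcal E^*_{R,b}=O(1/n)$ forces $b=\Omega(n)$. $\square$
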